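\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\LL}{\mathcal L}
\newcommand{\RR}{\mathcal R}
\newcommand{\Sol}{\mathcal S}
\newcommand{\TT}{\mathcal T}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Higher gaps and the probability that the self-consistent field iteration converges for Gaussian random problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the self-consistent field (SCF) iteration on large random problems. The linear part is a GUE matrix of size $n$, and a fixed fraction of the eigenvalues is occupied. The nonlinearity is a positive semidefinite operator built from $O(n)$ independent GUE matrices with prescribed bounded weights. As $n\to\infty$, the higher gaps of the self-consistent matrix are distributed as GUE gaps reduced by one explicit constant. The convergence factor becomes an explicit function of the first gap, and the remaining gaps enter only through the sum of their reciprocals. Apart from one critical value of the largest weight, which we do not treat, a convergence factor below one is asymptotically equivalent to convergence from every starting point. The limiting probability of this event is expressed through the Gaudin--Mehta distribution.
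\end{abstract}

\section{Introduction}
Let $M$ be the real vector space of Hermitian $n\times n$ matrices with the inner product $\ip XY=\tr XY$. Let $A(P)=A_0+\LL P$, where $A_0\in M$ and $\LL:M\to M$ is linear. We study the problem of finding $V\in\mathbb C^{n\times p}$ with
\begin{equation}\label{prob}
A(VV^H)V=V\diag(\lambda_1,\dots,\lambda_p),\qquad V^HV=I,
\end{equation}
where $\lambda_1\le\dots\le\lambda_n$ are the eigenvalues of $A(VV^H)$. Mean-field models of electronic structure have this form, and $\LL$ is positive semidefinite in the Hartree model. The self-consistent field (SCF) iteration replaces a density matrix $P_k$ by the projector $P_{k+1}$ onto the $p$ lowest eigenvectors of $A(P_k)$.

One line of convergence theory gives sufficient conditions, which ask the gap $\lambda_{p+1}-\lambda_p$ to be large compared with the nonlinearity \cite{YGM,LWWY,CZBL}. Another uses a functional of two density matrices to show that the typical failure is an oscillation between two states \cite{CLB,Lev}. A third identifies the local convergence factor as the spectral radius of a Jacobian \cite{Sta,UJR,CKL,BLL}; see \cite{LWB} for recent work on acceleration. In particular, Upadhyaya, Jarlebring and Rubensson \cite{UJR} introduced the \emph{higher gaps} $\delta_1\le\delta_2\le\cdots$ and bounded the convergence factor in terms of them. They also reported that the bounds can be far too large.

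These results treat the gaps as data, although the gaps belong to the unknown solution. We ask instead: \emph{what are the higher gaps of a typical problem, which of them decide the convergence factor, and how likely is SCF to converge?}

We answer this in the limit $n\to\infty$ for the Gaussian ensemble of Definition~\ref{model}, in which $\LL$ is positive semidefinite of rank $O(n)$. Theorem~\ref{gaps} gives the law of the gaps, Theorem~\ref{factor} the convergence factor, and Theorem~\ref{global} the probability of global convergence. For example, with $p=\lfloor n/2\rfloor$ and $n$ equal weights $\alpha$, the convergence factor at the solution, when there is one, is
\[
c=\frac{4\alpha}{3\pi}+\frac{\alpha}{\delta_1}+o(1)\quad\text{in probability.}
\]
If moreover $\alpha<3\pi/4$, the probability that SCF converges to a solution from every starting point tends to the probability that a Gaudin--Mehta variable exceeds $18\pi\alpha/(9\pi^2-16\alpha^2)$. Here $\|\LL\|/\delta_1$ is of order $n$, so conditions that compare $\|\LL\|$ with the gap do not apply.

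To our knowledge, no limit law for the SCF convergence factor has been obtained before. The closest work on the gaps is by Levit and Orgad \cite{LO}. They used a two-level argument and simulations to propose a shifted Wigner law for the first gap in Hartree--Fock theory, where repulsion widens that gap; see also \cite{AWW}. Deift and Trogdon \cite{DT} related the halting time of a linear eigenvalue algorithm to a random matrix gap. The existence question for \eqref{prob} resembles the question of the rank of a random semidefinite program, treated in \cite{AB}. Our starting point is a change of variables of Kac--Rice type \cite{AW}, whose Jacobian determinant is a value of the characteristic polynomial of the SCF Jacobian.

We now fix notation. The spectral, Frobenius and trace norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Let $\mathcal P$ be the set of orthogonal projectors of rank $p$. An \emph{Aufbau projector} of $B\in M$ is a minimizer of $\ip B\cdot$ over $\mathcal P$. On the open cone $M_+$ where $\lambda_{p+1}>\lambda_p$ it is unique, and we denote it by $\Pi(B)$. An \emph{SCF sequence} is any sequence in $\mathcal P$ such that $P_{k+1}$ is an Aufbau projector of $A(P_k)$.

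\begin{definition}[Solution and gaps]
A \emph{solution} is a $P_*\in\mathcal P$ such that $A_*:=A(P_*)\in M_+$ and $\Pi(A_*)=P_*$. The higher gaps $\delta_j$ of a matrix are the numbers $\lambda_a-\lambda_i$, $i\le p<a$, in increasing order, and $\omega_{2j-1}=\omega_{2j}=\delta_j$. Unless stated otherwise, they refer to $A_*$.
\end{definition}

Let $x_1,\dots,x_n$ be orthonormal eigenvectors. To the gap $\lambda_a-\lambda_i$ belong the two matrices $(x_ax_i^H+x_ix_a^H)/\sqrt2$ and $\mathrm i(x_ax_i^H-x_ix_a^H)/\sqrt2$. Numbered like the $\omega_j$, they form an orthonormal basis $Z_j$ of the tangent space of $\mathcal P$. The derivative of $\Pi$ is $-\RR$, where
\[
\RR X=\sum_j\omega_j^{-1}\ip{Z_j}XZ_j ;
\]
see \cite[Lemma 2.1]{UJR} and \cite[proof of Theorem 3.4]{CKL}. The SCF Jacobian is $J_P=-\RR\LL$, and the convergence factor $c$ is its spectral radius.

\begin{definition}[Gaussian problem]\label{model}
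Let $G_0,\dots,G_m$ be independent GUE matrices, that is, standard Gaussian vectors in $M$. Put
\[
A_0=\sqrt n\,G_0,\qquad \LL X=\frac1n\sum_{k=1}^m\alpha_k\ip{G_k}XG_k .
\]
Here $p=\lfloor\nu n\rfloor$ with $\nu\in(0,1)$ fixed, and $1\le m=O(n)$. The weights $\alpha_k>0$ are deterministic and may depend on $n$. We assume that $\max_k\alpha_k\to\alpha_+<\infty$, and that the measure with mass $1/n$ at each $\alpha_k$ converges weakly to a finite measure $\sigma$. The event that a solution exists is denoted by $\Sol$.
\end{definition}

With this scaling, the spectrum of $A_0$ fills $[-2n,2n]$ with spacings of order one, and the nonzero eigenvalues of $\LL$ are close to $n\alpha_k$. We write
\[
GX=(\ip{G_k}X)_{k=1}^m,\qquad U=\diag(u_k)=\diag(\alpha_k)/n,\qquad \Gamma=U^{1/2}G .
\]
Then $\LL=\Gamma^*\Gamma$, and $-J_P$ has the same nonzero eigenvalues as the positive semidefinite $m\times m$ matrix $K=\Gamma\RR\Gamma^*$.

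\begin{definition}[Limit quantities]
Let $\rho(x)=\sqrt{4-x^2}/(2\pi)$ be the semicircle density, $F$ its distribution function, and $E=F^{-1}(\nu)$. Define
\[
\chi=-\int_{-2}^Ex\rho(x)\,dx=\frac{(4-E^2)^{3/2}}{6\pi},\qquad
\varphi(z)=\int\frac{\alpha\,d\sigma(\alpha)}{z-\chi\alpha}\quad(z\notin[0,\chi\alpha_+]).
\]
Put $K_0=\chi\diag(\alpha_k)$, $\theta_n=\tr U(I+K_0)^{-1}$ and $\theta=\lim\theta_n=-\varphi(-1)$. Finally, let
\[
\TT(s)=\int_{\rho(E)s}^\infty f_{\rm GM}(t)\,dt .
\]
The Gaudin--Mehta density $f_{\rm GM}(t)$ is the second derivative of the Fredholm determinant $\det(I-K_{\rm sine})$ on $L^2(0,t)$, where $K_{\rm sine}(x,y)=\sin\pi(x-y)/(\pi(x-y))$.
\end{definition}

A statement holds \emph{with high probability} (w.h.p.) on an event if the part of the event where it fails has measure $o(1)$. The symbols $O_P$ and $o_P$ denote bounds in probability. Constants $C$ do not depend on $n$, and $\gamma$ is the standard Gaussian density of the space at hand.

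\section{Characterization of the solution}
\subsection{Main theory}
The SCF Jacobian governs the distribution of the solution for every positive semidefinite nonlinearity.

\begin{lemma}[Law of the self-consistent matrix]\label{law}
Let $\LL$ be fixed, self-adjoint and positive semidefinite. There is at most one solution, and it minimizes $\ip{A_0}P+\frac12\ip{\LL P}P$ over $\mathcal P$. If $A_0$ has a density $f$, then the law of $A_*$, restricted to the event that a solution exists, has the density
\[
f\big(B-\LL\Pi(B)\big)\det(I-J_P),\qquad B\in M_+,
\]
where $J_P$ is evaluated at $B$.
\end{lemma}
\begin{proof}
Let $P_*$ be a solution, $P\in\mathcal P$ and $X=P-P_*\ne0$. The value of the functional at $P$ exceeds that at $P_*$ by $\ip{A_*}X+\frac12\ip{\LL X}X>0$. This proves the first claim. Hence $B\mapsto B-\LL\Pi(B)$ is a smooth bijection from $M_+$ onto the set of $A_0$ for which a solution exists. Its Jacobian determinant is $\det(I+\LL\RR)=\det(I-J_P)\ge1$, and the change of variables formula applies.
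\end{proof}

\subsection{Gaps of the linear part}
Let $\mu_1<\dots<\mu_n$ be the eigenvalues of $A_0$, and put $\ell=n^{1/100}$. We use two results on the GUE. Tao \cite[Theorem 3]{Tao} proved that
\begin{equation}\label{tao}
\PP(\mu_{p+1}-\mu_p>s)\to\TT(s),\qquad s\ge0 .
\end{equation}
By Erd\H os, Yau and Yin \cite[Theorems 2.1 and 2.2]{EYY}, w.h.p.
\begin{equation}\label{rigid}
\|A_0\|_2\le3n,\qquad |nF(\mu_i/n)-i|\le\ell\quad\text{for all }i .
\end{equation}

\begin{lemma}[Sums over gaps]\label{sums}
Assume \eqref{rigid}, and let $\omega_j$ refer to $A_0$. Then $\mu_a-\mu_i\ge\frac32(a-i)$ whenever $a-i\ge4\ell$, and
\begin{gather*}
\sum_{i\le p}\mu_i=-\chi n^2+O(n\ell),\\
\sum_j\omega_j^{-1}=\chi n+O\big(\ell^2(1+\omega_1^{-1})\big),\qquad
\sum_j\omega_j^{-2}=O\big(\ell^2(1+\omega_1^{-2})\big).
\end{gather*}
\end{lemma}
\begin{proof}
Since $\rho\le1/\pi$, we have $\mu_a-\mu_i\ge\pi(a-i-2\ell)$, which gives the first claim. At most $k$ pairs $i\le p<a$ have $a-i=k$, which gives the last. For $\ell<i<n-\ell$, the number $\mu_i/n$ lies between $F^{-1}((i\pm\ell)/n)$. Summing these monotone bounds gives the second claim.

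For the third, let $g(s,t)=1/(F^{-1}(t)-F^{-1}(s))$ on $0<s<\nu<t<1$. This function is monotone in each variable and at most $1/(t-s)$. Consider the pairs whose indices are both at distance at least $5\ell$ from $1$, $p$ and $n$. Comparing each term with the integral over a shifted square of side $1/n$, we find that their sum of $1/(\mu_a-\mu_i)$ is $n\iint g+O(\ell\log n)$. The other pairs contribute $O(\ell\log n+\ell^2/\omega_1)$. Finally, integrating the identity $\mathrm{p.v.}\int\rho(y)(x-y)^{-1}dy=x/2$ against $\rho(x)$ over $x<E$ gives $2\iint g=\chi$.
\end{proof}

\subsection{Gaps of the self-consistent matrix}
The matrix $A_*$ depends on $G$, and the following coordinates separate the two. On $\Sol$, write $P=P_*$ and
\begin{gather*}
\xi=GP/\sqrt p,\qquad v=\sqrt{p/n}\,U\xi,\qquad \tau=\sqrt{1+|v|^2},\\
\Sigma=(I+vv^T)^{-1},\qquad B=A_*/\tau,\qquad \beta=-\ip BP/n .
\end{gather*}
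Define a linear map $\tilde G$ on the orthogonal complement of $P$ in $M$ by
\begin{equation}\label{tildeG}
GX=\frac{\ip BX}{\tau\sqrt n}\,v+\Sigma^{1/2}\tilde GX,\qquad \ip XP=0 .
\end{equation}
Since $P=\Pi(B)$, the triple $(B,\xi,\tilde G)$ determines $G$, $A_*$ and $A_0$. Let $\PP_*$ be its law, a measure of total mass $\PP(\Sol)$.

We compare $\PP_*$ with a measure $\QQ$ defined as follows. Take a copy $B'$ of $A_0$, keep only the outcomes with $\delta_1(B')>\theta_n$, and put $B=B'+\theta_n\Pi(B')$. Given $B$, let $(I+\beta U)\xi$ and $\tilde G$ be independent and standard Gaussian. Thus, under $\QQ$, every higher gap of $B$ is the corresponding GUE gap minus $\theta_n$.

\begin{theorem}[Distribution of the gaps]\label{gaps}
For the Gaussian problem, the following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] We have $\tau=1+O_P(1/n)$, and the laws of $(B,\xi)$ under $\PP_*$ and $\QQ$ differ by $o(1)$ in total variation.
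\item[(b)] $\PP(\Sol,\ \delta_1>t)\to\TT(\theta+t)$ for $t\ge0$. In particular $\PP(\Sol)\to\TT(\theta)$.
\item[(c)] If $\mathcal F_n$ are events with $\QQ(\mathcal F_n)\to0$, then $\PP_*(\mathcal F_n)\to0$.
\end{enumerate}
\end{theorem}

The proof uses two facts about a sum of independent Bernoulli variables with parameters $p_i<1$ and the Poisson law with the same mean. Their total variation distance is at most $\sum p_i^2/\sum p_i$ \cite{BH}. The ratio of the first probability function to the second is at most $(1-\max p_i)^{-1}$ \cite[Theorem 1]{DW}.

\begin{proof}
In this proof $\omega_j$ refers to $B$. Put $b=\chi n$, $S_1=\xi^TU\xi$ and $S_2=\xi^TU^2\xi$.

\emph{Step 1: a priori bounds.} The projector $P_0=\Pi(A_0)$ is independent of $G$, so $\ip{\LL P_0}{P_0}$ has mean $p\tr U=O(n)$. The minimality of $P_0$ and of $P_*$ (Lemma~\ref{law}) gives
\[
pS_1=\ip{\LL P_*}{P_*}\le\ip{\LL P_0}{P_0},\qquad
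0\le\ip{A_*}{P_*}-\ip{A_0}{P_0}\le\ip{\LL P_0}{P_0}.
\]
Hence $S_1=O_P(1)$ and $|v|^2\le\|U\|_2S_1=O_P(1/n)$. Lemma~\ref{sums} then gives $\beta=b+O_P(\ell)$. Under $\QQ$ the same bounds follow directly from the definition and Lemma~\ref{sums}. So the event
\[
\mathcal E=\{|\beta-b|\le n^{1/4},\ S_1\le n^{1/4}\}
\]
holds w.h.p. for both measures.

\emph{Step 2: the likelihood ratio.} Put $H=B/\sqrt n$ and $h=\ip HP/\sqrt p$. For fixed $G$, the function $\tau$ is constant on rays of $M_+$, so $H\mapsto\tau H$ has Jacobian determinant $\tau^{n^2}$. Since $\LL P=\sqrt n\,G^*v$, Lemma~\ref{law} shows that $(H,G)$ has density
\[
\tau^{n^2}\gamma(\tau H-G^*v)\,\gamma(G)\det(I+K).
\]
For a unit matrix $X\perp P$ and $t=\ip HX$, definition \eqref{tildeG} gives
\[
(\tau t-v^TGX)^2+|GX|^2=t^2+|\tilde GX|^2 .
\]
Passing from $GX$ to $\tilde GX$ produces a factor $\det\Sigma^{1/2}=1/\tau$ in each of $n^2-1$ directions. Thus $(H,\xi,\tilde G)$ has density
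\[
\tau\,\gamma(H)\gamma(\xi)\gamma(\tilde G)\exp\big(\tfrac12h^2-\tfrac12(\tau h-v^T\xi)^2\big)\det(I+K).
\]
Using $hv=-\beta U\xi$, we compute
\[
|\xi|^2-h^2+(\tau h-v^T\xi)^2=|(I+\beta U)\xi|^2+2(\tau-1)\beta S_1+\tfrac pnS_1^2 .
\]
Under $\QQ$, Lemma~\ref{law} with $\LL=\theta_nI$ shows that $H$ has density
\[
\gamma(H)\exp\big(-\theta_n\beta-\tfrac p{2n}\theta_n^2\big)\prod_j(1+\theta_n/\omega_j).
\]
Therefore, on $\mathcal E$,
\[
\Lambda:=\frac{d\PP_*}{d\QQ}=
\frac{\tau\exp\big(\theta_n\beta+\frac p{2n}(\theta_n^2-S_1^2)-(\tau-1)\beta S_1\big)}{\det(I+\beta U)\prod_j(1+\theta_n/\omega_j)}\,\det(I+K).
\]

\emph{Step 3: averaging the determinant.} Let $\tilde\EE$ be the expectation over a standard Gaussian $\tilde G$, and let $e_q$ be the elementary symmetric functions. Each $Z_j$ is orthogonal to $P$ and $B$. Hence $K=\sum_j(\tau\omega_j)^{-1}y_jy_j^T$, where the $y_j=\Gamma Z_j$ are independent centered Gaussian vectors with covariance $U^{1/2}\Sigma U^{1/2}$. By the Cauchy--Binet formula, the Gram determinant of $q$ of them has mean $q!$ times the sum of the principal $q\times q$ minors of this covariance. All principal minors of $\Sigma=I-vv^T/\tau^2$ lie in $[\tau^{-2},1]$. Up to a factor in that interval, we obtain
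\[
\tilde\EE\det(I+K)=\sum_qq!\,\tau^{-q}e_q(u)\,e_q(\omega^{-1}).
\]
Let $\pi_1$ and $\pi_2$ be the laws of Bernoulli sums with parameters $bu_k/(1+bu_k)$ and $\theta_n/(\theta_n+\omega_j)$, so that
\[
\pi_1(q)=\frac{b^qe_q(u)}{\det(I+bU)},\qquad
\pi_2(q)=\frac{\theta_n^qe_q(\omega^{-1})}{\prod_j(1+\theta_n/\omega_j)} .
\]
The mean of $\pi_1$ is $b\theta_n$. Let $\pi_0$ be the Poisson law with this mean. Up to a factor in $[\tau^{-1},\tau]$, we get $\tilde\EE\Lambda=T_1T_2T_3$, where
\begin{gather*}
T_1=e^{\theta_n(\beta-b)}\frac{\det(I+bU)}{\det(I+\beta U)},\qquad
T_2=\exp\big(\tfrac p{2n}(\theta_n^2-S_1^2)-(\tau-1)\beta S_1\big),\\
T_3=\sum_q\tau^{-q}\,\frac{\pi_1(q)}{\pi_0(q)}\,\pi_2(q).
\end{gather*}
On $\mathcal E$ we have $\tau\to1$ uniformly. Also $\log T_1=\sum_k(t_k-\log(1+t_k))$ with $t_k=(\beta-b)u_k/(1+bu_k)=O(n^{-3/4})$, so $T_1\to1$ uniformly. Moreover $T_2\le e^{\theta_n^2/2}$, and $T_3\le\sup\pi_1/\pi_0\le1+\|K_0\|_2$ by \cite{DW}. Thus $\tilde\EE\Lambda\le C$ on $\mathcal E$.

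\emph{Step 4: the limit under $\QQ$.} The numbers $\theta_n+\omega_j$ are the gaps of $B'$. By \eqref{tao}, Lemma~\ref{sums} and \cite{BH}, the law $\pi_2$ is within $o_P(1)$ of a Poisson law with mean $\theta_n(b+O_P(\ell^2))$. Poisson laws with means $s$ and $t$ are within $|\sqrt s-\sqrt t|$ of each other, by the Hellinger bound. So $\pi_2$ is within $o_P(1)$ of $\pi_0$. Since $\pi_1/\pi_0$ is bounded, $\pi_1$ has variance $O(n)$ and $\tau^2-1=\frac pnS_2=O_P(1/n)$,
\[
T_3=\sum_q\tau^{-q}\pi_1(q)+o_P(1)=\exp\big(-\tfrac p{2n}\theta_n\beta S_2\big)+o_P(1).
\]
Consequently
\[
\log(T_2T_3)=\tfrac p{2n}(\theta_n+S_1)(\theta_n-S_1-\beta S_2)+o_P(1).
\]
Given $B$ with $|\beta-b|\le n^{1/4}$, the variable $S_1+\beta S_2$ has mean $\tr U(I+\beta U)^{-1}=\theta_n+o(1)$ and variance $O(1/n)$. Hence $\tilde\EE\Lambda\to1$ in $\QQ$-measure. Bounded convergence and Step 1 prove (a), and (b) follows from (a) and \eqref{tao}.

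\emph{Step 5: proof of (c).} As a function of $\tilde G$, $\log\det(I+K)$ has squared gradient at most
\[
4\|U\|_2\sum_j(\tau\omega_j)^{-2}|(I+K)^{-1}y_j|^2\le\frac{4\|U\|_2}{\delta_1}\tr K(I+K)^{-2}\le\frac C{\delta_1},
\]
where $\delta_1=\tau\omega_1$. Gaussian concentration and Jensen's inequality give $\tilde\EE\Lambda^2\le e^{C/\delta_1}(\tilde\EE\Lambda)^2$. By the Cauchy--Schwarz inequality,
\[
\PP_*(\mathcal F_n)\le\PP_*(\mathcal E^c)+\PP_*(\delta_1\le\varepsilon)+Ce^{C/\varepsilon}\QQ(\mathcal F_n)^{1/2}.
\]
Let $n\to\infty$ and then $\varepsilon\to0$, using (b).
\end{proof}

Theorem~\ref{gaps} says that the interaction narrows all gaps by the same amount $\theta$. This amount is at most $\int\alpha\,d\sigma$, because each weight is screened by the factor $1+\chi\alpha$. The statement concerns distributions and does not identify $B'$ with $A_0$.

\section{The convergence factor and its interpretation}
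\subsection{Norm bounds in the eigenbasis}
We now write matrices in an eigenbasis of $A_*$. Put
\[
\lambda_F=\tfrac12(\lambda_p+\lambda_{p+1}),\qquad D=\diag(d_i)=|A_*-\lambda_FI|,\qquad
\|X\|_D^2=\sum_{i,j}(d_i+d_j)|X_{ij}|^2 .
\]
For $i\le p<a$, the weight $d_i+d_a$ is the gap $\lambda_a-\lambda_i$. Let $W_k$ be the projector onto the indices $p-k<i\le p+k$. With $k_0=\lceil n^{1/10}\rceil$ and $k_1=\lceil n^{9/10}\rceil$, split $X=X_{\rm in}+X_{\rm mid}+X_{\rm out}$, where
\[
X_{\rm in}=W_{k_0}XW_{k_0},\qquad X_{\rm out}=X-W_{k_1}XW_{k_1}.
\]
This also splits $\RR=\RR_{\rm in}+\RR_{\rm mid}+\RR_{\rm out}$. We write $\eta=n^{-1/20}$.

\begin{lemma}[Action of the nonlinearity]\label{action}
Fix $\varepsilon>0$ and a bounded deterministic sequence of real diagonal $m\times m$ matrices $N$. W.h.p. on $\Sol\cap\{\delta_1\ge\varepsilon\}$, the following hold for all $X\in M$ and $y\in\mathbb R^m$:
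\begin{gather}
d_i\ge k\ \text{ for all indices $i$ outside $W_k$, whenever }k\ge4\ell,\label{a0}\\
\|\Gamma^*y\|_2\le C|y|,\qquad |\Gamma X|\le C\|X\|_1,\label{a1}\\
|\Gamma X|\le C\|X\|_D,\qquad |\Gamma X_{\rm mid}|\le C\eta\|X\|_D,\qquad
\|\Gamma\RR_{\rm out}\Gamma^*-K_0\|_2\le C\eta,\label{a2}\\
\|(\Gamma^*N\Gamma X_{\rm in})_{\rm in}-\tr(NU)X_{\rm in}\|_F\le C\eta\|X_{\rm in}\|_F.\label{a3}
\end{gather}
\end{lemma}
\begin{proof}
For a fixed unit vector $y$, the matrix $G^*y$ is GUE. Concentration of its norm and a net of the unit sphere of $\mathbb R^m$ give $\|G^*y\|_2\le C\sqrt n|y|$ for all $y$ w.h.p. (see \cite{Ver} for net arguments). This and duality prove \eqref{a1}.

By Theorem~\ref{gaps}(c), it suffices to prove the other claims under $\QQ$. There $|\xi|\le C\sqrt n$, $|v|\le C/\sqrt n$ and $\|B\|_2\le Cn$ w.h.p. The gaps of $A_*$ are $\tau(\omega_j(B')-\theta_n)$, so Lemma~\ref{sums} gives \eqref{a0} and
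\begin{equation}\label{harm}
\sum_j\omega_j^{-1}=\chi n+O(\ell^2).
\end{equation}
By \eqref{a0} and $d_i\ge\varepsilon/2$, we have $\sum_i1/d_i\le C\ell$. Likewise, the sum of $1/(d_i+d_j)$ over the indices of $W_k$ is at most $Ck$ for $k\ge\ell^2$.

Extend $\tilde G$ to $M$ by an independent Gaussian column, and put $\tilde\Gamma=U^{1/2}\tilde G$. We first prove \eqref{a2} and \eqref{a3} for $\tilde\Gamma$, which is independent of $A_*$. Let $g_j\in\mathbb R^m$ be independent standard Gaussian vectors, and let $w_j\ge0$ have sum $s$ and maximum $w$. Bernstein's inequality and a net give, with probability at least $1-2e^{-n}$,
\[
\Big\|\sum_jw_jU^{1/2}g_jg_j^TU^{1/2}-sU\Big\|_2\le C\big(\sqrt{sw/n}+w\big).
\]
We apply this with the weights $1/(d_i+d_j)$ to three sets of entries.
\begin{itemize}
\item For all entries, $s\le Cn$ and $w\le1/\varepsilon$.
\item For the middle entries, $s\le Ck_1$ and $w\le1/k_0$.
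\item For the outer entries in the tangent space, $s=\chi n+O(k_1)$ and $w\le1/k_1$.
\end{itemize}
This yields the three bounds in \eqref{a2}. The operator on the left of \eqref{a3} is a matrix of order $4k_0^2$ with centered entries of variance $O(1/n)$. Its squared Frobenius norm has mean $O(k_0^4/n)=o(\eta^2)$, which yields \eqref{a3}.

Finally, $\|\tilde G\|_2\le Cn$ w.h.p. and $\|\Sigma^{1/2}-I\|_2\le|v|^2$. Together with \eqref{tildeG} and $GP=\sqrt p\,\xi$, this gives
\[
|(\Gamma-\tilde\Gamma)X|\le Cn^{-1/2}\|X\|_1 .
\]
Since $\|X\|_1\le\|D^{-1/2}\|_F\|D^{1/2}X\|_F\le C\sqrt\ell\,\|X\|_D$ and $\|X_{\rm in}\|_1\le\sqrt{2k_0}\|X_{\rm in}\|_F$, the bounds carry over to $\Gamma$.
\end{proof}

\subsection{Higher gaps}
On $(\chi\alpha_+,\infty)$, the function $\varphi$ is either strictly decreasing or identically zero. Hence
\[
\zeta(t)=\inf\{z>\chi\alpha_+:\varphi(z)<t\}
\]
is continuous and nonincreasing for $t>0$.

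\begin{theorem}[Convergence factor]\label{factor}
For the Gaussian problem, let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $-J_P$. On $\Sol$,
\[
c=\zeta(\delta_1)+o_P(1),\qquad
\max_{j\le2p(n-p)}\big|\max(\kappa_j,\chi\alpha_+)-\zeta(\omega_j)\big|=o_P(1).
\]
Consequently,
\begin{equation}\label{claw}
\PP(\Sol,\ c<z)\to
\begin{cases}\TT\big(\varphi(z)-\varphi(-1)\big),&z>\chi\alpha_+,\\0,&z<\chi\alpha_+,\end{cases}
\end{equation}
and the same limit holds with $c\le z$.
\end{theorem}
\begin{proof}
By Theorem~\ref{gaps}(b), we may assume $\delta_1\ge\varepsilon$. Let $Y$ have as columns the vectors $\Gamma Z_j$ with $Z_j$ in the inner block, and let $\Omega$ be the diagonal matrix of the corresponding $\omega_j$. All other $\omega_j$ are at least $k_0$. By \eqref{a2}, $K$ is within $C\eta$ of $K'=K_0+Y\Omega^{-1}Y^T$. It therefore suffices to treat the eigenvalues $\kappa_j'$ of $K'$.

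We use the usual reduction for low-rank perturbations, as in \cite{BGN}. Fix $z>\chi\alpha_+$. The matrices $zI-K'$ and $\Omega-Y^T(zI-K_0)^{-1}Y$ are the two Schur complements of a symmetric matrix with positive definite diagonal blocks $zI-K_0$ and $\Omega$. They thus have equally many negative eigenvalues. By \eqref{a3} with $N=(zI-K_0)^{-1}$, the second one is $\Omega-\varphi(z)I+o(1)$. Hence
\[
\omega_j<\varphi(z)-o(1)\ \Rightarrow\ \kappa'_j>z,\qquad
\omega_j>\varphi(z)+o(1)\ \Rightarrow\ \kappa'_j\le z .
\]
Applying this on arbitrarily fine finite grids in $(\chi\alpha_+,\zeta(\varepsilon)+1]$ proves the claim about the $\kappa_j$. The claim about $c=\kappa_1$ follows because $\kappa_1'\ge\|K_0\|_2\to\chi\alpha_+$.

For $z>\chi\alpha_+$, we have $\zeta(t)<z$ exactly when $t>\varphi(z)$, and $\zeta(t)=z$ only when $t=\varphi(z)$. Also $\zeta\ge\chi\alpha_+$. Now \eqref{claw} follows from Theorem~\ref{gaps}(b).
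\end{proof}

The gaps therefore play two separate roles. Together they fix the floor $\chi\alpha_+$ for the convergence factor, since $\chi=\lim\frac2n\sum_j\delta_j^{-1}$ by \eqref{harm}. No fixed number of gaps affects this floor. Individually, each sufficiently small gap produces a pair of eigenvalues above it. These pairs do not interact in the limit, so only $\delta_1$ has an individual effect on $c$.

\subsection{Global convergence}
For $Q\in\mathcal P$ and $X=Q-P_*$, the relation $Q^2=Q$ shows that $X^2$ commutes with $P_*$, and that the block diagonal part of $X$ with respect to $P_*$ is $(I-2P_*)X^2$. Since $\tr X=0$, this gives the standard identity
\begin{equation}\label{curv}
\ip{A_*}X=\tr DX^2=\tfrac12\|X\|_D^2 .
\end{equation}
The next lemma shows that only the inner block responds nonlinearly, even to perturbations much larger than the gap.

\begin{lemma}[One SCF step]\label{step}
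Assume $\delta_1\ge\varepsilon$ and \eqref{a0}--\eqref{a2}. Let $|y|\le n^{4/5}$, let $Q$ be an Aufbau projector of $A_*+\Gamma^*y$, and put $X=Q-P_*$. Then
\[
\|X\|_D\le C|y|,\qquad \|X\|_F^2\le C(\ell+|y|),\qquad
|\Gamma X-\Gamma X_{\rm in}+K_0y|\le C\eta|y| .
\]
\end{lemma}
\begin{proof}
Put $\Delta=\Gamma^*y$. The Aufbau property gives $\ip{A_*+\Delta}X\le0$. By \eqref{curv} and \eqref{a2}, $\frac12\|X\|_D^2\le|y||\Gamma X|\le C|y|\|X\|_D$, which is the first bound. By \eqref{a0} it implies
\begin{equation}\label{tail}
\|(I-W_k)X\|_F\le C|y|/\sqrt k,\qquad k\ge4\ell .
\end{equation}
As $\|X\|_2\le1$, we get $\|X\|_F^2\le2k+C|y|^2/k$. The choice $k=\lceil4\ell+|y|\rceil$ gives the second bound. In particular $\|X\|_F\le C\eta\sqrt{k_1}$.

For the third bound, $|\Gamma X_{\rm mid}|\le C\eta|y|$ by \eqref{a2}. The block diagonal part of $X_{\rm out}$ has trace norm
\[
\|X^2-W_{k_1}X^2W_{k_1}\|_1\le2\|(I-W_{k_1})X\|_F\|X\|_F\le C\eta|y|,
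\]
so by \eqref{a1} its image under $\Gamma$ is $O(\eta|y|)$. For the tangent part, $[A_*+\Delta,Q]=0$ gives
\[
(\lambda_a-\lambda_i)X_{ai}=-\Delta_{ai}-[\Delta,X]_{ai},\qquad i\le p<a .
\]
The tangent part of $X_{\rm out}$ thus equals $-\RR_{\rm out}\Delta$ plus a matrix whose $D$-norm is at most $2\|\Delta\|_2\|X\|_F/\sqrt{k_1}\le C\eta|y|$. By \eqref{a2}, its image is $-K_0y+O(\eta|y|)$.
\end{proof}

\begin{theorem}[Probability of convergence]\label{global}
Consider the Gaussian problem with $\chi\alpha_+\ne1$. Let $\mathcal C$ be the event that a solution exists and every SCF sequence converges to it. The symmetric difference of $\mathcal C$ and $\Sol\cap\{c<1\}$ has probability $o(1)$, and
\[
\PP(\mathcal C)\to
\begin{cases}
\displaystyle\TT\Big(\int\frac{2\alpha\,d\sigma(\alpha)}{1-\chi^2\alpha^2}\Big),&\chi\alpha_+<1,\\[2mm]
0,&\chi\alpha_+>1.
\end{cases}
\]
\end{theorem}
\begin{proof}
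\emph{Step 1: reduction to cycles.} We use the symmetric functional of Canc\`es and Le~Bris \cite{CLB},
\[
\mathcal H(P,Q)=\ip{A_0}{P+Q}+\ip{\LL P}Q .
\]
Since $P_{k+1}$ minimizes $\mathcal H(P_k,\cdot)$, the numbers $\mathcal H(P_k,P_{k+1})$ do not increase.

Suppose $c>1$. Take a tangent matrix $Z\neq0$ with $\RR\LL Z=cZ$, and a smooth curve $Q(t)$ in $\mathcal P$ with $Q(0)=P_*$ and $Q'(0)=Z$. By \eqref{curv},
\[
\mathcal H(Q(t),Q(-t))-\mathcal H(P_*,P_*)=(1-c)t^2\|Z\|_D^2+O(t^3)<0
\]
for small $t\ne0$. An SCF sequence starting at $Q(t)$ then cannot converge to $P_*$. Hence $\mathcal C\subset\Sol\cap\{c\le1\}$, and \eqref{claw} settles the case $\chi\alpha_+>1$.

Now let $\chi\alpha_+<1$. Call $(Q_1,Q_2)$ a \emph{cycle} if $Q_2$ is an Aufbau projector of $A(Q_1)$ and $Q_1$ is one of $A(Q_2)$. Let $(Q_1,Q_2,Q_3)$ be a limit point of $(P_k,P_{k+1},P_{k+2})$. Then $Q_2$ minimizes $\mathcal H(Q_1,\cdot)$, $Q_3$ minimizes $\mathcal H(Q_2,\cdot)$, and $\mathcal H(Q_2,Q_3)=\mathcal H(Q_2,Q_1)$. So $(Q_1,Q_2)$ is a cycle.

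The integral in the theorem equals $\varphi(1)+\theta$. By \eqref{claw} and Theorem~\ref{gaps}(b), it therefore suffices to show, for each $\varepsilon>0$, that $(P_*,P_*)$ is w.h.p. the only cycle on $\Sol\cap\{\delta_1\ge\varphi(1)+\varepsilon\}$. Every statement below also holds with the indices $1$ and $2$ exchanged.

\emph{Step 2: a rough bound.} Consider the convex function
\[
\Phi(y)=-\min_{P\in\mathcal P}\ip{A_0+\Gamma^*y}P .
\]
For a cycle, $-\Gamma Q_2$ is a subgradient of $\Phi$ at $\Gamma Q_1$. By \eqref{a1}, $|\Gamma Q|\le C_0n$ on $\mathcal P$, so $\Phi$ is $C_0n$-Lipschitz. For fixed $y$, the matrix $A_0+\Gamma^*y$ is a GUE matrix times $(n+y^TUy)^{1/2}$. Hence
\[
\bar\Phi(y):=\EE\Phi(y)=\bar\Phi(0)\sqrt{1+y^TUy/n},
\]
and Gaussian concentration gives $\PP(|\Phi(y)-\bar\Phi(y)|>t)\le2e^{-t^2/(Cn^2)}$ for $|y|\le2C_0n$. With Lemma~\ref{sums}, this shows $\bar\Phi(0)=(\chi+o(1))n^2$. So the Hessian of $\bar\Phi$ has norm at most $\chi\alpha_++o(1)<1$.

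The ball $|y|\le2C_0n$ has a $1$-net with $e^{O(n\log n)}$ points. Thus, w.h.p., $|\Phi-\bar\Phi|\le t^2$ on the whole ball, where $t=n^{3/4}\sqrt{\log n}$. If $g$ is a subgradient at a point $|y|\le C_0n$ and $w$ is a unit vector, then
\[
t\,g^Tw\le\Phi(y+tw)-\Phi(y)\le t|\nabla\bar\Phi(y)|+3t^2 .
\]
Since $\nabla\bar\Phi(0)=0$, we get $|\Gamma Q_2|\le(\chi\alpha_++o(1))|\Gamma Q_1|+3t$. Hence $|\Gamma Q_i|\le Ct$ for all cycles, including $(P_*,P_*)$. Given a cycle, put
\[
X_i=Q_i-P_*,\qquad y_i=\Gamma X_i,\qquad r=|y_1|+|y_2| .
\]
We have shown that $r\le n^{4/5}$.

\emph{Step 3: equations for the inner block.} Since $A(Q_1)=A_*+\Gamma^*y_1$, Lemma~\ref{step} gives $y_2=\Gamma(X_2)_{\rm in}-K_0y_1+O(\eta r)$. Solving this together with its counterpart,
\begin{equation}\label{y1}
y_1=(I-K_0^2)^{-1}\big(\Gamma(X_1)_{\rm in}-K_0\Gamma(X_2)_{\rm in}\big)+O(\eta r).
\end{equation}
By \eqref{a3} with $N=I$, it follows that
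\begin{equation}\label{rX}
r\le C(\|X_1\|_F+\|X_2\|_F).
\end{equation}
Lemma~\ref{step} now gives $r^2\le C(\ell+r)$, so $r\le C\sqrt\ell$. It also gives $\|X_i\|_F\le Cr$, and \eqref{tail} gives $\|X_i-(X_i)_{\rm in}\|_F\le C\eta r$. Define
\[
\theta_{\rm e}=\tr U(I-K_0^2)^{-1},\qquad \theta_{\rm o}=\tr UK_0(I-K_0^2)^{-1}.
\]
Then $0\le\theta_{\rm o}\le\theta_{\rm e}$ and $\theta_{\rm e}+\theta_{\rm o}\to\varphi(1)$. For large $n$ we therefore have
\begin{equation}\label{margin}
\delta_1\ge\theta_{\rm e}+\theta_{\rm o}+\varepsilon/2 .
\end{equation}
By \eqref{y1}, \eqref{a3} and \eqref{a1},
\begin{equation}\label{eff}
A(Q_1)=A_*+\theta_{\rm e}X_1-\theta_{\rm o}X_2+R,\qquad
\|R\|_2\le Cr,\quad\|R_{\rm in}\|_F\le C\eta r .
\end{equation}

\emph{Step 4: the cycle almost commutes with $P_*$.} Since $Q_2$ commutes with \eqref{eff},
\begin{equation}\label{comm}
[A_*-(\theta_{\rm e}-\theta_{\rm o})P_*,X_2]+\theta_{\rm e}[Q_1,Q_2]+[R,Q_2]=0 .
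\end{equation}
The inner block of the last term has Frobenius norm at most
\[
2\|R_{\rm in}\|_F+2\|R\|_2\|(I-W_{k_0})X_2\|_F\le C\eta\sqrt\ell\,r .
\]
Write $Q_i=\left[\begin{smallmatrix}Q_i'&Y_i^H\\Y_i&Q_i''\end{smallmatrix}\right]$ with $Q_i'$ of order $p$. The lower left block of $[Q_1,Q_2]$ is
\[
(Y_1Q_2'-Q_2''Y_1)-(Y_2Q_1'-Q_1''Y_2).
\]
Its Frobenius norm is at most $\|Y_1\|_F+\|Y_2\|_F$, because $Q_i'$ and $Q_i''$ have their spectra in $[0,1]$. The first term of \eqref{comm} multiplies each entry of $Y_2$ by at least $\delta_1+\theta_{\rm e}-\theta_{\rm o}$. Restricting \eqref{comm} to the inner block and using \eqref{margin}, we get
\[
(2\theta_{\rm e}+\varepsilon/2)\|Y_2\|_F\le\theta_{\rm e}(\|Y_1\|_F+\|Y_2\|_F)+C\eta\sqrt\ell\,r .
\]
Adding the counterpart of this inequality gives
\begin{equation}\label{Ysmall}
\|Y_1\|_F+\|Y_2\|_F\le C\eta\sqrt\ell\,r\le C\eta\ell=o(1).
\end{equation}

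\emph{Step 5: exclusion of large angles.} Suppose that the largest principal angle $\phi$ between the ranges of $P_*$ and $Q_2$ exceeds $\pi/4$. There are unit vectors $x\in\operatorname{ran}P_*$ and $x'\in\ker P_*$ with
\[
f=x\cos\phi+x'\sin\phi\in\operatorname{ran}Q_2,\qquad g=x\sin\phi-x'\cos\phi\in\ker Q_2 .
\]
As $\sin\phi\cos\phi\le\|Y_2\|_F$, we have $\cos\phi=o(1)$. Put $\psi(X)=f^HXf-g^HXg$ and $s=f^HDf+g^HDg\ge\delta_1$. We evaluate $\psi$ on each term of \eqref{eff}.
\begin{itemize}
\item $\psi(A_*)=(\sin^2\phi-\cos^2\phi)s=(1-o(1))s$.
\item $\psi(X_1)\ge-o(1)$, because $x'^HX_1x'\ge0\ge x^HX_1x$.
\item $\psi(X_2)\le2$.
\item $|\psi(R)|\le C\eta r+Cr\sqrt{s/k_0}=o(1)s$, by \eqref{eff} and \eqref{a0}.
\end{itemize}
The Aufbau property of $Q_2$ requires $\psi(A(Q_1))\le0$. Hence $\delta_1\le s\le2\theta_{\rm o}+o(1)$, which contradicts \eqref{margin}.

All principal angles are therefore at most $\pi/4$, which implies $\|X_i\|_F\le2\|Y_i\|_F$. Now \eqref{rX} and \eqref{Ysmall} give $r\le o(1)r$, so $r=0$. Then $A(Q_i)=A_*$, and $Q_1=Q_2=P_*$.
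\end{proof}

\section{Illustrative examples}
In both examples $\nu=1/2$ and $m=n$, so $\rho(E)=1/\pi$ and $\chi=4/(3\pi)$.

\subsection{Equal weights}
Let all $\alpha_k=\alpha$. Up to scaling, this is the spectrum of the local nonlinearity that keeps only the diagonal of $P$. Then
\[
\theta=\frac\alpha{1+\chi\alpha},\qquad c=\chi\alpha+\frac\alpha{\delta_1}+o_P(1).
\]
The table evaluates the limits in Theorems~\ref{gaps} and~\ref{global}. The values are approximate, since $f_{\rm GM}$ was replaced by the Wigner surmise $32\pi^{-2}t^2e^{-4t^2/\pi}$. They are not simulation results.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}\hline
$\alpha$&$0.5$&$1$&$1.5$&$\to\infty$\\\hline
A solution exists&1.00&0.99&0.97&0.70\\\hline
SCF converges from every start&0.96&0.67&0.09&0\\\hline
\end{tabular}
\end{center}

Written in the orthonormal basis $Z_j$, the higher-gap bounds of \cite[Theorem 3.1]{UJR} take the form
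\[
c\le\frac{\|\LL\|_2}{\delta_{q+1}}+\sum_{j\le2q}\frac{\|\LL Z_j\|_F}{\omega_j}.
\]
Since $G$ is an $n\times n^2$ Gaussian matrix, $\Gamma\Gamma^*=\alpha n(I+o_P(1))$. By \eqref{a3}, $|\Gamma Z_1|^2=\alpha+o_P(1)$. Hence $\|\LL\|_2\sim\alpha n$ and $\|\LL Z_1\|_F\sim\alpha\sqrt n$. The bound is thus of order $n$ for $q=0$ and at least of order $\sqrt n$ for every other $q$, whereas $c=O_P(1)$.

The limiting probability that a solution exists and $c\ge z$ behaves like $\alpha|\TT'(\theta)|/z$ for large $z$. The tail is this heavy because the shift by $\theta$ removes the level repulsion between $\lambda_p$ and $\lambda_{p+1}$.

\subsection{Coulomb-type weights}
Let $\alpha_k=\alpha/k^2$, which is the decay of the eigenvalues of the inverse one-dimensional Laplacian. Now $\sigma$ is concentrated at zero and $\varphi\equiv0$. A solution exists w.h.p., and $c\to\chi\alpha$ in probability. SCF converges from every starting point w.h.p. if $\alpha<3\pi/4$, and the solution is linearly unstable w.h.p. if $\alpha>3\pi/4$. The first gap remains random but has no influence on the limit of $c$.

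\section{Conclusions and outlook}
For large Gaussian problems with a positive semidefinite nonlinearity of rank $O(n)$, one function $\varphi$ describes the SCF iteration. Its value at $-1$ gives the shift of the higher gaps, and its inverse gives the convergence factor. When $\chi\alpha_+<1$, its value at $1$ gives the smallest gap for which the iteration converges, locally and globally alike.

Stanton \cite{Sta} attributed divergence to the combined effect of several excitations. In this ensemble a collective mechanism and a single-gap mechanism both occur. For $\chi\alpha_+>1$ the gaps together make the solution unstable, and below that threshold the first gap alone decides.

The proofs use the Gaussian form of $\LL$. They do not cover the critical case $\chi\alpha_+=1$ of Theorem~\ref{global}, indefinite operators such as those containing exchange, or deterministic operators. We conjecture that the formulas for equal weights remain valid when $A_0$ is as above and $\LL P$ is $\alpha n$ times the diagonal part of $P$. Lemma~\ref{law} applies to that problem, but the average of the determinant is no longer explicit.

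\end{document}
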